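# The Cost of Hindsight by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordentlich and Cover determined the largest fraction $V_n$ of the wealth of the best constant rebalanced portfolio in hindsight that a non-anticipating investor can guarantee. In their setting there are $m$ assets, the horizon $n$ is known, there are no short sales, and the daily price-relative vectors are arbitrary, non-negative and non-zero. We give a short proof of their theorem for all $m$ and $n$. The wealth of a constant rebalanced portfolio is regarded as a function on the simplex and measured in a recursively defined norm. The triangle inequality, applied to one trading day, gives an optimal strategy, and its equality case shows that no strategy does better. The same argument gives the value of the contest, and the unique optimal portfolio, after any history that leaves the investor with positive wealth.

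**Key words:** Universal portfolio, constant rebalanced portfolio, max-min ratio, Shtarkov sum, superhedging.

## 1 Introduction

A target revealed only at the end can still be pursued one day at a time. The investor needs to know, each morning, how much wealth is enough. When the target is the best constant rebalanced portfolio in hindsight, this amount turns out to be a norm.

Consider an investor who commits to a strategy for $n$ days in a market of $m$ assets. Nature, knowing the strategy, then chooses the prices. The investor's score is $\hat S_n/S_n^*$, his final wealth divided by that of the best constant rebalanced portfolio for those prices. The main theorem of Ordentlich and Cover (1998) states that the best score he can guarantee is

$$V_n=\left[\sum_{n_1+\cdots+n_m=n}\binom{n}{n_1,\ldots,n_m}2^{-nH(n_1/n,\ldots,n_m/n)}\right]^{-1},\tag{1}$$

where $H$ is the Shannon entropy in bits.

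Our purpose is to obtain both halves of this theorem from one inequality. We define positive numbers $C_i$, known at the end of day $i$, with $C_0=1/V_n$ and $C_n=S_n^*$. On day $i$ an explicit portfolio grows by a factor of at least $C_i/C_{i-1}$, whatever nature does. Nature, in turn, can hold any portfolio to a factor of at most $C_i/C_{i-1}$. Multiplying over the days finishes the proof.

The sum in (1) comes from universal data compression, where Shtarkov (1987) solved the corresponding min-max problem by normalized maximum likelihood. In market terms this is the horse race of Kelly (1956), in which exactly one asset pays each day. Cover (1991) introduced universal portfolios based on averaging, and Cover and Ordentlich (1996) bounded their worst-case performance by reduction to horse races.

The proof of Ordentlich and Cover (1998) works with all $m^n$ sequences of assets at once, as do the textbook treatments in Cover and Thomas (2006, Section 16.7) and Cesa-Bianchi and Lugosi (2006, Chapter 10). The closest work to ours is Garivaltis (2018). He observed that $S_n^*$ is convex and positively homogeneous in each day's price relatives, and extended the theorem to such benchmarks by multilinear superhedging. In its most economical form, this line of argument has four steps besides the evaluation of the sum:

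1. Convert a distribution on asset sequences into a non-anticipating strategy, and identify its wealth as a multilinear polynomial.
2. Bound $V_nS_n^*$ by that polynomial, term by term or by convexity in each day.
3. Show that the wealths of an arbitrary strategy, summed over all horse race sequences, equal one.
4. Average over those sequences to obtain the converse.

The proof below replaces these four steps by one triangle inequality and one telescoping product, used for both bounds. The strategy is given directly as a portfolio, no wealth is expanded over asset sequences, and the converse needs no identity of its own. The earlier proof is not long, and the simplification we claim is this merging of its separate arguments.

Several ideas are borrowed. Our triangle inequality expresses the convexity and homogeneity noted by Garivaltis. Reading a strategy off the conditional value of a game is standard dynamic programming; see Rakhlin, Shamir and Sridharan (2012) for its use in online learning. For prediction over a finite alphabet, Liu, Attias and Roy (2024) express conditional values as Shtarkov sums with a prefix, and $C_i$ is such a sum with an arbitrary market history as the prefix. Nature's move is a one-day form of the usual optimality argument for normalized maximum likelihood. What we add is the norm formulation and the resulting proof. We have not seen these elsewhere, although only parts of Garivaltis (2018) were available to us.

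Section 2 fixes notation. Section 3 contains the proof, followed by its game-theoretic consequences. Section 4 interprets $C_i$ as a hedging cost.

## 2 Notation and definitions

Fix integers $m,n\ge1$. A market sequence $\mathbf x^n=\mathbf x_1,\ldots,\mathbf x_n$ consists of non-zero vectors in $\mathbb R_+^m$, where $x_{ij}$ is the factor by which asset $j$ grows on day $i$. The unit vectors are $\mathbf e_1,\ldots,\mathbf e_m$. A portfolio is a point of the simplex

$$\mathcal B=\Big\{\mathbf b\in\mathbb R_+^m:\sum_j b_j=1\Big\}.$$

**Definition 1** *A non-anticipating strategy $\hat{\mathbf b}$ assigns to each day $i$ and each past $\mathbf x^{i-1}$ a portfolio $\hat{\mathbf b}_i\in\mathcal B$. Its wealth after $i$ days is $\hat S_i=\prod_{l\le i}\hat{\mathbf b}_l^t\mathbf x_l$.*

Rebalancing to the same $\mathbf b$ every day yields $S_i(\mathbf b)=\prod_{l\le i}\mathbf b^t\mathbf x_l$, and the target is

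$$S_n^*=\max_{\mathbf b\in\mathcal B}S_n(\mathbf b).$$

We treat $S_i$ and the coordinates $b_j$ as functions on $\mathcal B$. Thus

$$S_0=1,\qquad S_i=\sum_{j=1}^m x_{ij}\,b_jS_{i-1}.\tag{2}$$

None of the functions $S_i$ or $b_jS_i$ is identically zero, since each is positive at $(1/m,\ldots,1/m)$.

## 3 Worst-case analysis

**Theorem 1 (Max-min ratio; Ordentlich and Cover)** *For all $m,n\ge1$, with $V_n$ as in (1),*

$$\max_{\hat{\mathbf b}}\min_{\mathbf x^n}\frac{\hat S_n}{S_n^*}=V_n.$$

*That is, some non-anticipating strategy has $\hat S_n\ge V_nS_n^*$ on every market sequence, and every non-anticipating strategy has $\hat S_n\le V_nS_n^*$ on some market sequence.*

**Remark:** No regularity is required of a strategy, so in general the inner minimum is read as an infimum. The second sentence of the theorem shows that it is attained for an optimal strategy.

The entropy enters only through the following familiar calculation, in which $0^0=1$.

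**Lemma 1** *If $n_1,\ldots,n_m$ are non-negative integers with sum $n$, and $q_j=n_j/n$, then*

$$\max_{\mathbf b\in\mathcal B}\prod_j b_j^{n_j}=\prod_j q_j^{n_j}=2^{-nH(q_1,\ldots,q_m)}.$$

**Proof of Lemma 1:** Over the indices with $q_j>0$, the weighted arithmetic-geometric mean inequality gives $\prod_j(b_j/q_j)^{q_j}\le\sum_jb_j\le1$, with equality at $\mathbf b=\mathbf q$. Raise this to the power $n$. $\Box$

**Proof of Theorem 1:** For continuous functions $f$ on $\mathcal B$, define

$$\|f\|_n=\max_{\mathcal B}|f|,\qquad \|f\|_{i-1}=\sum_{j=1}^m\|b_jf\|_i\quad(i=n,\ldots,1).\tag{3}$$

These are norms. Homogeneity and the triangle inequality pass from $i$ to $i-1$, and if $f\ne0$ then some $b_jf\ne0$. Put

$$C_i=\|S_i\|_i>0,\qquad p_{ij}=\frac{\|b_jS_{i-1}\|_i}{C_{i-1}}.\tag{4}$$

By (3), $\mathbf p_i=(p_{i1},\ldots,p_{im})^t$ is a portfolio, and it depends only on $\mathbf x^{i-1}$. Also $C_n=S_n^*$, while (3) and Lemma 1 give

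$$C_0=\sum_{j_1,\ldots,j_n}\max_{\mathcal B}\,b_{j_1}\cdots b_{j_n}=\frac1{V_n}.$$

Hence, on every market sequence, the ratios $C_i/C_{i-1}$ have product $V_nS_n^*$.

The triangle inequality applied to (2) says that

$$\frac{C_i}{C_{i-1}}\le\mathbf p_i^t\mathbf x_i,\qquad\text{with equality if }\mathbf x_i\in\{\mathbf e_1,\ldots,\mathbf e_m\}.\tag{5}$$

If the investor uses $\hat{\mathbf b}_i=\mathbf p_i$, multiplying (5) over $i$ gives $\hat S_n\ge V_nS_n^*$.

Now let $\hat{\mathbf b}$ be any strategy, and build the market sequence day by day. Given $\mathbf x^{i-1}$, the entries of $\hat{\mathbf b}_i$ and of $\mathbf p_i$ each sum to one, so $\hat b_{ij}\le p_{ij}$ for some $j$. Choose $\mathbf x_i=\mathbf e_j$. Then

$$\hat{\mathbf b}_i^t\mathbf x_i\le p_{ij}=\frac{C_i}{C_{i-1}},\tag{6}$$

and multiplying over $i$ gives $\hat S_n\le V_nS_n^*$. $\Box$

This completes the proof of the main theorem. The rest of the paper records by-products.

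**Complexity.** After equal monomials are grouped, computing $\mathbf p_i$ takes $\binom{n-i+m}{m-1}$ maximizations of log-concave functions on $\mathcal B$. The strategy of Ordentlich and Cover has the advantage of needing only arithmetic.

The optimality of their strategy follows from the same proof with a different terminal norm. For a homogeneous polynomial $f=\sum_{\mathbf k}f_{\mathbf k}\mathbf b^{\mathbf k}$ of degree $n$, take

$$\|f\|_n=\sum_{\mathbf k}|f_{\mathbf k}|\max_{\mathcal B}\mathbf b^{\mathbf k}.$$

The recursion in (3) then defines a norm $\|\cdot\|_i$ on homogeneous polynomials of degree $i$, such as $S_i$. Monomials keep their norms, so $C_0=1/V_n$ still holds, and now $C_n\ge S_n^*$. Thus (5) again yields $\hat S_n\ge V_nS_n^*$. The new norms are additive on polynomials with non-negative coefficients, so (4) becomes

$$p_{ij}\ \propto\sum_{j_1,\ldots,j_n:\ j_i=j}\Big(\max_{\mathcal B}\,b_{j_1}\cdots b_{j_n}\Big)\prod_{l<i}x_{lj_l},$$

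which is their strategy. From here on we return to the norms (3).

### 3.1 Game-theoretic analysis

Since (5) and (6) concern a single day, they also solve the contest from an intermediate position.

**Theorem 2** *Let $0\le i<n$, and suppose the investor has wealth $W>0$ after the history $\mathbf x^i$. Over the remaining days, the max-min ratio of his final wealth to $S_n^*$ is $W/C_i$. It is attained by the portfolios (4), and every strategy attaining it uses $\mathbf p_{i+1}$ on day $i+1$.*

**Proof:** Multiplying (5) over days $i+1,\ldots,n$ shows that the portfolios (4) end with at least $WS_n^*/C_i$. Multiplying (6) shows that nature can hold any strategy to at most this amount. If $\hat{\mathbf b}_{i+1}\ne\mathbf p_{i+1}$, then $\hat b_{i+1,j}<p_{i+1,j}$ for some $j$, so nature can make the first use of (6) strict. Since $W$ and all the $C_l$ are positive, the final inequality is then strict too. $\Box$

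**Remark:** The strategy of Ordentlich and Cover need not attain this conditional value. Let $m=n=2$, so that $V_2=2/5$, and let $\mathbf x_1=(2,1)^t$. Both strategies begin with $(1/2,1/2)^t$ and reach wealth $3/2$. Here $S_1=1+b_1$, $\|b_1S_1\|_2=2$ and $\|b_2S_1\|_2=1$. So $\mathbf p_2=(2/3,1/3)^t$, which guarantees the ratio $1/2$. Their strategy uses $(3/5,2/5)^t$ and obtains $9/20$ if $\mathbf x_2=\mathbf e_1$.

Ordentlich and Cover also found the value of the game in which the two players randomize independently. It follows from the equality case of (5).

**Theorem 3 (Ordentlich and Cover)** *Let $\phi$ be concave and non-decreasing on $[0,\infty)$. In mixed strategies, the game with payoff $E\phi(\hat S_n/S_n^*)$ has value $\phi(V_n)$.*

**Proof:** The pure strategy (4) secures at least $\phi(V_n)$ on every sequence. Let nature choose $\mathbf x_i=\mathbf e_j$ with conditional probability $p_{ij}>0$. For any pure strategy of the investor, (5) gives

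$$E\left[\frac{\hat S_i}{C_i}\,\Big|\,\mathbf x^{i-1}\right]=\frac{\hat S_{i-1}}{C_{i-1}}\sum_jp_{ij}\frac{\hat b_{ij}}{p_{ij}}=\frac{\hat S_{i-1}}{C_{i-1}}.$$

Hence $E[\hat S_n/S_n^*]=1/C_0=V_n$. By Jensen's inequality the payoff is at most $\phi(V_n)$, and this bound persists under mixtures of the investor's strategies. $\Box$

## 4 The hindsight allocation option

Ordentlich and Cover proposed an option paying $S_n^*$ at time $n$, and noted that initial capital $1/V_n$ suffices to cover it. Theorem 2 extends this to later dates. After any history $\mathbf x^i$, the least capital from which a non-anticipating strategy, without short sales, covers the payoff on every continuation is

$$C_i=\sum_{j_{i+1},\ldots,j_n}S_n^*(\mathbf x_1,\ldots,\mathbf x_i,\mathbf e_{j_{i+1}},\ldots,\mathbf e_{j_n}).$$

A seller who holds $C_{i-1}$ and invests it in $\mathbf p_i$ may withdraw $C_{i-1}\mathbf p_i^t\mathbf x_i-C_i$ at the end of day $i$ and remain covered. This surplus is exactly the slack in the triangle inequality, and it vanishes on horse race days.

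## 5 Conclusion

For a known horizon and unrestricted prices, the capital needed to match the best constant rebalanced portfolio is, at each date, a norm of the function $S_i$. Each day's market forms a non-negative combination of the $m$ functions $b_jS_{i-1}$. The investor covers every such combination by investing in proportion to their norms. He cannot do with less, because nature may select any one of them.

## References

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Cover, T.M. (1991). Universal portfolios. *Math. Finance*, **1**(1) 1–29.

Cover, T.M. and E. Ordentlich (1996). Universal portfolios with side information. *IEEE Trans. Info. Theory*, **42**(2) 348–363.

Cover, T.M. and J.A. Thomas (2006). *Elements of Information Theory.* Wiley, second edition.

Garivaltis, A. (2018). Multilinear superhedging of lookback options. arXiv:1810.02447.

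Kelly, J.L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, **35** 917–926.

Liu, Z., I. Attias, and D.M. Roy (2024). Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849.

Ordentlich, E. and T.M. Cover (1998). The cost of achieving the best portfolio in hindsight. *Math. Oper. Res.*, **23**(4) 960–982. Preprint dated November 20, 1997.

Rakhlin, A., O. Shamir, and K. Sridharan (2012). Relax and randomize: from value to algorithms. In *Advances in Neural Information Processing Systems 25*.

Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, **23**(3) 3–17.
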